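# Treedepth Is the Effective Depth of a Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which connections between the layers of a Boltzmann machine (BM) add representational power, and how much. Power is measured by Kiwaki's number of effective mixtures, the number of linear regions of the hard-min free energy. This number does not grow with the depth of a deep BM (DBM), but it grows exponentially when all pairs of layers are connected. We show that these two facts are the extreme cases of one law. For any connection graph, sufficiently wide layers of $M$ units and a fixed number of visible units, the maximal number of effective mixtures is $2^{\tilde\Theta(M\tau)}$. Here $\tau$ is the treedepth of the graph relative to the layers that see the input, and the suppressed factor is $O(\log^2 2\tau)$. The only exceptions are architectures that reduce to a restricted BM (RBM). A version of the law holds for any number of visible units. With a Gaussian visible unit, the construction separates architectures in total variation distance, with no restriction on the weights.

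## 1 Introduction

The benefit of depth in a feedforward network can be seen by counting linear regions, since each new layer multiplies their number [1, 2]. It is less clear what depth does in an undirected model such as a DBM [3], where no layer is computed before another.

Kiwaki [4] carried region counting over to BMs. He proved that a DBM with $M$ units in its first hidden layer has at most $2^M$ regions, however many layers follow. A soft-deep BM (sDBM), in which all pairs of layers are connected, reaches $2^{ML}$ regions with $L$ hidden layers and at least $M$ visible units. Bypassing connections therefore matter. These results leave open which ones matter, and what should replace the number of layers as the depth of a general architecture. Other comparisons of BMs mainly concern a few standard architectures [5–8].

The closest earlier results come from parametric optimization. On graphs of bounded treewidth, the optimum changes only polynomially often as one parameter varies [9, 10]. Superpolynomial lower bounds are known for parametric shortest paths [11–13], which correspond to a chain of layers with arbitrary interaction tables. Treedepth is known to control the size of certain monotone formulas [14, 15], but those bounds use many independent inputs and do not give regions in a fixed dimension. The excluded-minor witnesses of large treedepth lose a polynomial factor [16, 17]. We know of no earlier nearly matching bounds on the number of regions for a general architecture.

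Our contributions are as follows. First, we bound the number of regions from above in terms of treedepth, in every dimension. Second, we introduce *relay schemes*, a combinatorial structure from which we build a BM whose energies include exponentially many tangents of a parabola. Third, we prove that every graph has a relay scheme whose length is nearly its treedepth. This is the main technical step, and it makes the upper bound nearly tight for every architecture. Finally, we show that the resulting hierarchy also holds for the distributions that the machines generate.

## 2 Layered BMs

An *architecture* is a pair $(G,T)$. The $L$ vertices of the simple graph $G$ are the hidden layers, and $T\subseteq V(G)$ is the nonempty set of layers connected to the visible layer. A BM of width $M$ with $d$ visible units on $(G,T)$ has energy

$$
E(\mathbf v,\mathbf h)=-\sum_{zz'\in E(G)}\mathbf h_z^\top W_{zz'}\mathbf h_{z'}-\sum_{z\in T}\mathbf h_z^\top W_z\mathbf v-\sum_{z\in V(G)}\mathbf b_z^\top\mathbf h_z-\mathbf b_0^\top\mathbf v ,
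$$

where $\mathbf h_z\in\{0,1\}^M$ and the parameters are arbitrary real numbers. Units within a layer are not connected.

A DBM is a path with $T$ consisting of its first vertex. An sDBM is a complete graph with $T=V(G)$. If no edge of $G$ has an end in $T$, the machine reduces to an RBM. All logarithms are to base two.

## 3 Quantifying the Effective Depth of a BM

As in [4], regions are counted over real inputs.

**Definition 1** ([4]). The *hard-min free energy* of a BM is $\hat F(\mathbf v)=\min_{\mathbf h}E(\mathbf v,\mathbf h)$. The *number of effective mixtures* is the number of linear regions of $\hat F$ on $\mathbb R^d$. We write $R_d$ for its maximum over all BMs of width $M$ on $(G,T)$.

Setting the hidden-to-hidden weights to zero leaves an RBM. Hence, by [4, Theorem 5],

$$
\log R_d\ \ge\ r_d:=\log\sum_{j=0}^d\binom{M|T|}{j}.
$$

For fixed $d$ this is only $O(\log(2ML))$. We ask how much the connections between hidden layers add to it. All proofs are in the appendix.

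### 3.1 The Treedepth of an Architecture

**Definition 2.** Set $\operatorname{td}(G,\emptyset)=0$. For disconnected $G$, let $\operatorname{td}(G,T)$ be the maximum over the components. For connected $G$ and nonempty $T$, let

$$
\operatorname{td}(G,T)=1+\min_z\operatorname{td}(G-z,\,T\setminus\{z\}).
$$

Write $\tau=\operatorname{td}(G,T)$, and $t(D)=\operatorname{td}(G[D],T\cap D)$ for $D\subseteq V(G)$. Let $\tau_d$ be the maximum of $\sum_i t(D_i)$ over families of at most $d$ disjoint connected sets $D_i$, each containing at least two layers.

For $T=V(G)$, $\tau$ is the usual treedepth; the relative version appears in [18]. The function $t$ is monotone under inclusion, and deleting one layer lowers it by at most one. Unless the architecture reduces to an RBM, $\tau=\tau_1\le\tau_d\le d\tau$.

### 3.2 An Upper Bound on the Number of Effective Mixtures

Conditioning on one layer costs a factor $2^M$, while separate components only add their free energies. This leads to the following bounds.

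**Proposition 3.** $R_1\le |T|\,2^{M\tau}$, and $R_d\le(3L\cdot2^M)^{2d\tau}$ for every $d$.

The first bound is the standard counting argument of [9, 10]. For the second, we charge the overlay of many subdivisions of $\mathbb R^d$ to overlays of only $d$ of them. Weibel [19] proved a sharper statement of this kind for Minkowski sums.

### 3.3 A Nearly Matching Lower Bound

#### 3.3.1 Relay Schemes

Kiwaki's construction writes a number $a$ in binary across the layers and uses energies that are tangents of a parabola, essentially $-va+a^2/2$. Expanding $a^2$ requires every digit to meet every other digit, which is why it uses a complete graph.

On a general graph we split $a$ into blocks of digits, called *symbols*, and store many replicas of each symbol. The energy makes the replicas agree, starting with the most significant symbol. Each replica then needs to reach only *some* replica of each more significant symbol. The repeated decoding of leading digits follows an idea of Carstensen [11] and Mulmuley and Shah [12].

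**Definition 4.** A *relay scheme* of length $s$ and load $c$ on $(G,T)$ consists of:

- a finite set of *replicas*, each with a *home* in $V(G)$ and a *label* in $\{1,\dots,s\}$, every label being used;
- a partition of the replicas into *groups*;
- a random multigraph $\Gamma$ on $V(G)$ with finitely many outcomes, whose edges are copies of edges of $G$, such that $\mathbb E\deg_\Gamma(z)\le c$ for all $z$.

Let $S_0=T$, and for $j\ge1$ let $S_j$ be the set of homes of replicas with label $j$. Let $U_j$ be the set of replicas with label greater than $j$ whose group contains no replica with label $j$. Every outcome of $\Gamma$ must satisfy two conditions.

**(G)** There are edge-disjoint paths, one starting at the home of each replica and each having at least one edge, such that the paths of each group have a common vertex.

**(R)** For each $0\le j<s$ separately, there are edge-disjoint paths, possibly trivial, one from the home of each $u\in U_j$ to $S_j$.

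**Lemma 5.** There is an absolute constant $C_0$ with the following property. Suppose that $(G,T)$ has a relay scheme of length $s\ge1$ and load $c$, and that $M\ge(2cL)^{C_0}$. Then some BM of width $M$ on $(G,T)$ with one visible unit has, up to an additive constant, the energy

$$
E(v,\mathbf h)=-v\,a(\mathbf h)+b(\mathbf h),\qquad\text{where}\quad b(\mathbf h)\ge a(\mathbf h)^2/2 .
$$

Equality holds for exactly $K\ge2^{Ms/(64c)}$ states, and these have distinct slopes $a(\mathbf h)$. In particular, $R_1\ge K$.

The essential point is that the $s$ path systems in (R) may all use the same edges. One linear network code serves all of them, by the algebraic argument of Koetter and Médard [20]. Products within a group are computed by evaluation and interpolation, as in Toom–Cook multiplication. Different evaluation points use different outcomes of $\Gamma$, so only the expected degree matters.

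#### 3.3.2 Main Results

On a chain, the labels $1,2,1,3,1,2,1,4,\dots$ form a relay scheme. Placing this sequence around a tree of maximum degree three, the witness of treedepth used in [17], gives the following.

**Lemma 6.** A connected architecture with $L\ge2$ and treewidth $w$ has a relay scheme of length $\Omega(\tau/(w+1))$ and load $6$.

This is weak when the treewidth is large. Our main structural result removes the dependence on treewidth.

**Theorem 7.** Every connected architecture with $L\ge2$ has a relay scheme of length $\Omega(\tau/\log2\tau)$ and load $O(\log2\tau)$.

The proof is recursive. At a suitable scale $n$, we place a group of $\Omega(n)$ replicas on a well-connected subgraph, using concurrent flows as Marx [21] does for treewidth. We connect the group to many disjoint subgraphs whose treedepth is smaller by only $O(n\log 2\tau)$, and continue inside them.

The difficulty is that paths from earlier stages could pile up in these subgraphs. If there are many old paths, we reuse them for the new group. If there are few, we divert them away from the subgraphs in which the recursion continues. The diversion is in the spirit of [22].

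Combining these results determines the number of effective mixtures.

**Theorem 8.** There is an absolute constant $C$ such that, for every architecture, every $d\ge1$ and every $M\ge(2L)^C$,

$$
\max\left\{r_d,\ \frac{M\tau_d}{C\log^2(2\tau)}\right\}\ \le\ \log R_d\ \le\ r_d+CM\tau_d\log\bigl(2+\min\{d,\tau_d\}\bigr).
$$

If $G$ has treewidth $w$, the factor $\log^2(2\tau)$ may be replaced by $w+1$.

In particular, fix $d$ and exclude architectures that reduce to an RBM. Then

$$
2^{\Omega(M\tau/\log^2 2\tau)}\le R_d\le2^{O(M\tau)},
$$

and $R_d=2^{\Theta(M\tau)}$ on graphs of bounded treewidth.

## 4 Remarks

Table 1 evaluates Theorem 8 for several architectures.

**Table 1.** Effective depth for fixed $d$ and wide layers. Except in the first row, every hidden layer is connected to the visible layer.

| Architecture | $\tau$ | $\log R_d$ |
|---|---|---|
| DBM with $L\ge2$ | $1$ | $\Theta(M)$ |
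| Chain | $\lceil\log(L+1)\rceil$ | $\Theta(M\log L)$ |
| Chain with bounded-length bypasses | $\Theta(\log L)$ | $\Theta(M\log L)$ |
| Chain with non-crossing bypasses | $\Theta(\log L)$ | $\Theta(M\log L)$ |
| Square grid | $\Theta(\sqrt L)$ | $\tilde\Theta(M\sqrt L)$ |
| 3-regular expander | $\Theta(L)$ | $\tilde\Theta(ML)$ |
| sDBM | $L$ | $\tilde\Theta(ML)$ |

Thus short or nested bypasses, as in residual and U-shaped networks, give only logarithmic effective depth. Three well-chosen hidden connections per layer give nearly the exponent of an sDBM.

Theorem 8 has limits. It assumes that the width is at least polynomial in the number of layers, and it leaves a polylogarithmic gap in the exponent. It concerns the best choice of weights, which here span many orders of magnitude, and says nothing about training. We make no claim about distributions on binary visible vectors.

## 5 From Regions to Distributions

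The number of effective mixtures is defined through an approximation of the free energy. For a Gaussian visible unit, our construction also separates the actual distributions. A *Gaussian-visible BM* has joint density proportional to $\exp(-v^2/(2\sigma^2)-E(v,\mathbf h))$, where $v\in\mathbb R$ and $\sigma>0$ is a further parameter.

**Theorem 9.** Suppose that $(G,T)$ does not reduce to an RBM and that $M\ge(2L)^C$. There is $K\ge2^{M\tau/(C\log^2 2\tau)}$ with the following property. For all $N$ and $\varepsilon>0$, some Gaussian-visible BM of width $M$ on $(G,T)$ has a visible density $p$ such that

$$
d_{\mathrm{TV}}(p,q)\ge1-R/K-\varepsilon
$$

whenever $q$ is the visible density of a Gaussian-visible BM with at most $N$ hidden units and at most $R$ effective mixtures.

Take $\varepsilon=1/6$. By Proposition 3, a competing architecture $(G',T')$ of treedepth $\tau'$ and width $M'$, with at most $N$ hidden units, comes within distance $1/2$ only if

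$$
M'\tau'+\log|T'|\ \ge\ \frac{M\tau}{C\log^2(2\tau)}-2 .
$$

Taking $N\ge K$ shows that an RBM needs at least $K/3-1$ hidden units.

## 6 Conclusion

We showed that the number of effective mixtures of a wide layered BM is governed by the treedepth of its architecture. The weakness of DBMs and the strength of sDBMs are the cases $\tau=1$ and $\tau=L$. The lower bound follows from a nearly tight witness of treedepth, the relay scheme, and it carries over to total variation distance. It remains open whether the logarithmic factors can be removed, and whether a similar law holds for narrow layers.

## A Proof of Theorems

### A.1 On the Upper Bound

**Proof of Proposition 3.** In this proof $T$ may be empty, in which case $\hat F$ is affine. We use two decompositions, each valid up to affine summands.

- $\hat F$ is the sum of the hard-min free energies of the components of $G$.
- For any layer $z$, $\hat F$ is the minimum of $2^M$ hard-min free energies on $G-z$, since fixing $\mathbf h_z$ only changes biases.

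The number of regions of a minimum of concave piecewise linear functions is at most the sum of their numbers of regions. In dimension one the same holds for a sum. Components that miss $T$ can be ignored, so induction gives $R_1\le|T|2^{M\tau}$ for $T\ne\emptyset$.

For general $d$, regard the regions of a concave piecewise linear function as disjoint open convex sets. Let $\operatorname{ov}(f_1,\dots,f_n)$ count the nonempty intersections of one region of each $f_i$. We claim that, for $n\ge d$,

$$
\operatorname{ov}(f_1,\dots,f_n)\le\sum_{|S|=d}\operatorname{ov}\bigl((f_i)_{i\in S}\bigr).\tag{1}
$$

Choose a point in each nonempty intersection, and shrink each region to the convex hull of the chosen points that it contains. The lexicographic minimum of a nonempty intersection of compact convex sets in $\mathbb R^d$ is the lexicographic minimum of the intersection of some $d$ of them [23, Section 8.1]. These $d$ sets determine the point. The point determines all $n$ sets, because the regions of each function are disjoint. This proves (1).

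Let $N_a$ be the maximum of $\operatorname{ov}(f_1,\dots,f_d)$ over hard-min free energies of connected architectures of width $M$, with at most $L$ layers and treedepth at most $a$. Then $N_0=1$.

For $a\ge1$, each $f_i$ is a minimum of $2^M$ sums of at most $L$ such functions of treedepth at most $a-1$. By (1), the overlay of all these functions has at most $\binom{dL2^M}{d}N_{a-1}$ parts. On each part, each $f_i$ has at most $2^M$ affine pieces. Hence $N_a\le(eL4^M)^dN_{a-1}$.

Finally, apply (1) to the components of $G$, padding with affine functions. This gives $R_d\le(eL)^dN_\tau\le(3L2^M)^{2d\tau}$ for $\tau\ge1$. For $\tau=0$ we have $R_d=1$. ∎

### A.2 From a Relay Scheme to a BM

**Proof of Lemma 5.**

*Removing the randomness.* By (G), each layer is the home of at most $c$ replicas, so there are at most $cL$ replicas in total. Each path system therefore uses at most $cL$ copies of an edge. After deleting surplus copies, all degrees in $\Gamma$ are at most $cL^2$.

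Put $D=L^3$. By Carathéodory's theorem, the expected degree vector is a convex combination of those of at most $L+1$ outcomes. Multiply the coefficients by $2D-1$, round them up, and keep $2D-1$ of the resulting outcomes. We obtain $\Gamma_0,\dots,\Gamma_{2D-2}$ with

$$
\sum_p\deg_{\Gamma_p}(z)\le2Dc+(L+1)cL^2\le4cD\qquad\text{for all }z.
$$

*Registers.* A *register* on an edge $zz'$ is an integer written in binary twice, once in layer $z$ and once in layer $z'$. Both layers *hold* it.

The product of two registers held by $z$, including a square, is a permitted energy term: read one factor in $z$ and the other at the opposite end of its edge. Call real linear combinations of such products *realizable*.

Let $\ell=\lfloor M/(32cD)\rfloor$ and $B=2^\ell$. There is room for four registers of $2\ell$ bits on every edge of every $\Gamma_p$. We use at most one digit, one carrier and two channels per edge, as follows.

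*Digits and carriers.* Replica $u$ has digits $x_{u,0},\dots,x_{u,D-1}\in\{0,\dots,B-1\}$. Store $x_{u,p}$ on the first edge of the path of $u$ given by (G) in $\Gamma_p$, so that the home of $u$ holds all its digits. Put

$$
g_u(X)=\sum_{k<D}x_{u,k}X^k,\qquad \xi_u=g_u(B).
$$

The number $\xi_u$ is the symbol of $u$.

Each edge of the path of $u$ in $\Gamma_p$ has a carrier. We require the first carrier to equal $g_u(p)$, and each later one to equal its predecessor. By (G), $g_u(p)g_{u'}(p)$ is then realizable whenever $u$ and $u'$ lie in the same group.

*Channels.* Fix $p$, and give each edge of $\Gamma_p$ one channel in each direction. Consider square matrices $\Theta$ indexed by the replicas and the channels. The entry $\Theta_{\omega\omega'}$ may be nonzero only if $\omega$ is a channel and $\omega'$ is either a channel entering the tail of $\omega$ or a replica whose home is that tail.

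For $u\in U_j$, let $e_j(u)$ be the last channel of its path in (R), or $u$ itself if the path is trivial. Let $\Delta_j$ be the minor of $\operatorname{adj}(I-\Theta)$ with rows $e_j(U_j)$ and columns $U_j$. As a polynomial in the permitted entries, $\Delta_j$ is nonzero. Indeed, if $\Theta$ simply forwards each value along its path in the $j$th system, then $\Theta$ is nilpotent and the submatrix is the identity.

Thus $\det(I-\Theta)\prod_j\Delta_j$ is a nonzero polynomial of degree $\operatorname{poly}(cL)$. Choose integer entries of size $\operatorname{poly}(cL)$ at which it does not vanish. Write $y_u=\det(I-\Theta)\,g_u(p)$ for each replica, and require the channels to satisfy

$$
y_\omega=\sum_{\omega'}\Theta_{\omega\omega'}y_{\omega'}.
$$

The unique solution is $\operatorname{adj}(I-\Theta)$ applied to the vector of the $g_u(p)$, padded with zeros. It is integral.

Since $\Delta_j\ne0$, for each $u\in U_j$ there are real coefficients with

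$$
\sum_{u'\in U_j}\alpha_{u'}\,y_{e_j(u')}=g_u(p)+\sum_{w\notin U_j}\theta_w\,g_w(p).\tag{2}
$$

Each term on the left is a linear form in registers held by one layer of $S_j$.

*Valid states.* Call $\mathbf h$ *valid* if the two copies of every register agree, all unused units are zero, and all the equations above hold. Carriers and channels have absolute value at most $2^{\ell+\operatorname{poly}(cL)}$. They fit in $2\ell$ bits, with a fixed offset for the sign, when $C_0$ is large. Valid states therefore correspond bijectively to choices of symbols $\xi_u\in\{0,\dots,B^D-1\}$.

Call a valid state *$j$-unanimous* if, for each label up to $j$, all replicas with that label have the same symbol. We then write $g^{(j)}$ and $\xi^{(j)}$ for the common polynomial and symbol of label $j$.

*Products between groups.* We claim that for every $p$, every $j\ge1$ and every $u$ with label greater than $j$, some realizable function equals $g^{(j)}(p)g_u(p)$ on all $j$-unanimous states.

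Use induction on $j$. If $u\notin U_j$, use the carriers. Otherwise, multiply each term on the left of (2) by $g_{u''}(p)$, where $u''$ is a replica with label $j$ whose home is the layer in question. The sum is realizable, and on $j$-unanimous states it equals

$$
g^{(j)}(p)g_u(p)+\sum_{w\notin U_j}\theta_w\,g^{(j)}(p)g_w(p).
$$

Each unwanted term can be subtracted. If $w$ has label less than $j$, use the induction hypothesis for that label and any replica with label $j$. If $w\notin U_j$ has label at least $j$, its group contains a replica with label $j$, so use the carriers. This proves the claim.

For a polynomial $f$ of degree at most $2D-2$, the value $f(B)$ is a fixed linear combination of $f(0),\dots,f(2D-2)$. Hence, on valid states:

- $\xi_u^2$ is realizable;
- for $u$ with label greater than $j$, some realizable $P_{j,u}$ equals $\xi^{(j)}\xi_u$ on $j$-unanimous states;
- $\xi_u$ is an affine function of the units in $T$, by (2) with $j=0$, since $U_0$ contains all replicas.

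*The energy.* Let $\operatorname{avg}_j$ denote the average over replicas with label $j$. Let $m_j$ and $V_j$ be the mean and variance of their symbols. For $\delta>0$, put

$$
a=\sum_j\delta^jm_j,\qquad 2b_0=\sum_j\delta^{2j}\operatorname{avg}_j\xi_u^2+2\sum_{j<j'}\delta^{j+j'}\operatorname{avg}_{j'}P_{j,u}.
$$

Through the realizations above, $va$ and $b_0$ are permitted energy terms defined on all states. On valid states,

$$
2b_0-a^2=\sum_j\delta^{2j}V_j+2\sum_{j<j'}\delta^{j+j'}\bigl(\operatorname{avg}_{j'}P_{j,u}-m_jm_{j'}\bigr).
$$

This vanishes on $s$-unanimous states. On any other valid state, let $j^*$ be the first label whose replicas disagree. All terms with $j<j^*$ vanish, leaving $\delta^{2j^*}V_{j^*}+O(\delta^{2j^*+1})$. There are finitely many states, so one sufficiently small $\delta<B^{-D}$ makes all these values positive.

It remains to exclude invalid states. Let $\Pi_1$ count the disagreeing pairs of duplicated bits and the nonzero unused units. Let $\Pi_2$ be the realization of the sum of the squared residuals of the equations. Both are permitted energy terms, because each equation involves registers held by one layer.

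Set $b=b_0+\kappa_2\Pi_2+\kappa_1\Pi_1$. Choose $\kappa_2$ so that $b>a^2/2$ on invalid states with $\Pi_1=0$. Then choose $\kappa_1$ so that the same holds when $\Pi_1>0$.

Now $b=a^2/2$ holds exactly on the $K=B^{Ds}\ge2^{Ms/(64c)}$ states that are $s$-unanimous. Their slopes are distinct because $\delta<B^{-D}$. Finally,

$$
E(v,\mathbf h)=-\tfrac12v^2+\tfrac12\bigl(v-a(\mathbf h)\bigr)^2+\bigl(b(\mathbf h)-\tfrac12a(\mathbf h)^2\bigr),\tag{3}
$$

so each of these states is the unique minimizer near $v=a(\mathbf h)$. ∎

### A.3 On Architectures of Bounded Treewidth

A tree is *subcubic* if its maximum degree is at most three.

**Lemma 10.** If a connected graph contains two disjoint subcubic trees, each with at least $q$ marked vertices, then it contains a subcubic tree with at least $4q/3$ marked vertices.

*Proof.* Join the trees by a shortest path. At each end of the path that already had degree three, delete the one of its three old branches with the fewest marks. ∎

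**Proof of Lemma 6.** Let $a\ge1$. A connected set $D$ with $t(D)\ge a+w+1$ contains two disjoint connected sets with $t\ge a$. Otherwise all such sets would intersect pairwise. By the Helly property of subtrees, one bag of a tree decomposition would meet them all, giving $t(D)\le(w+1)+(a-1)$.

By Lemma 10 and induction, $G$ contains a subcubic tree with $q\ge(4/3)^{\lfloor(\tau-1)/(w+1)\rfloor}$ vertices of $T$. We may assume that the tree has an edge. Take a closed depth-first walk around it, and let $\Gamma$ have one edge for each step. Its degrees are at most six.

Let $s=\lfloor\log(q+1)\rfloor$. Number the first $2^s-1$ vertices of $T$ in the order in which they are first visited. At vertex number $x$, put a group consisting of one replica. Its label is one plus the exponent of $2$ in $x$.

For (G), use the next step of the walk. For (R) with $j=0$, use trivial paths. For $j\ge1$, the set $U_j$ consists of the multiples $x$ of $2^j$. The segments of the walk from $x$ to $x+2^{j-1}$ are edge-disjoint in $\Gamma$ and end in $S_j$. ∎

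### A.4 On General Architectures

We work in a connected induced subgraph $H$ of $G$. For $D\subseteq V(H)$, let $\partial D$ be the set of vertices of $H$ outside $D$ that have a neighbor in $D$. For nonempty connected $D$ and $\lambda\in\{1,2\}$, put

$$
\Phi_\lambda(D)=t(D)-\lambda|\partial D|.
$$

A *$\lambda$-cell* is a connected set $D$ with $\Phi_\lambda(D)\ge1$ such that no connected subset has a larger value of $\Phi_\lambda$. Every connected set with $\Phi_\lambda\ge1$ contains a $\lambda$-cell of at least the same value. We write $\Phi=\Phi_2$, and *cell* means 2-cell.

For $|Z|<t(D)$, let $D^Z$ be a component of $D\setminus Z$ with the largest value of $t$. Since $\partial D^Z\subseteq\partial D\cup(Z\cap D)$,

$$
t(D^Z)\ge t(D)-|Z\cap D|,\qquad \Phi_\lambda(D^Z)\ge\Phi_\lambda(D)-(1+\lambda)|Z|.\tag{4}
$$

**Lemma 11.** Let $D$ be a $\lambda$-cell and let $|Z|\le|\partial D|$. Then $D^Z$ meets $T$, and all but at most $2|Z|$ vertices of $\partial D$ lie in $\partial D^Z\setminus Z$.

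*Proof.* We have $t(D)>|\partial D|$, so $t(D^Z)\ge1$. Put $\zeta=|Z\cap D|$. The inequality $\Phi_\lambda(D^Z)\le\Phi_\lambda(D)$ and (4) give $|\partial D^Z|\ge|\partial D|-\zeta$. At most $\zeta$ vertices of $\partial D^Z$ lie outside $\partial D$, so $|\partial D\setminus\partial D^Z|\le2\zeta$. Finally, $2\zeta+|Z\cap\partial D|\le2|Z|$. ∎

We use the following case of the flow–cut theorem for vertex capacities [24]; see also [21]. A *separation* is a pair $(P,P')$ of vertex sets covering a graph, with no edge between $P\setminus P'$ and $P'\setminus P$. Let $X$ be a set of $k\ge2$ vertices, and suppose that every separation satisfies $|P\cap P'|\ge\alpha|P\cap X||P'\cap X|$. Then $\Omega(\alpha/\log k)$ units of flow can be routed simultaneously between every pair in $X$, with at most one unit through each vertex.

**Lemma 12.** Let $D$ be a $\lambda$-cell and let $\emptyset\ne X\subseteq\partial D$. There is a random family of paths in $H[D\cup X]$, one starting at each $x\in X$, that all have at least one edge and share a vertex. The expected number of these paths through any vertex is at most $C_1\log(2|X|)$, where $C_1$ is an absolute constant.

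*Proof.* If $|X|=1$, use one edge into $D$. Otherwise, let $(P,P')$ be a separation of $H[D\cup X]$ and put $Z=P\cap P'$. If $|Z|<|X|$, then $D^Z$ lies on one side, say in $P\setminus P'$, and Lemma 11 gives $|P'\cap X|\le2|Z|$. The flow–cut theorem therefore applies with $\alpha=1/(2|X|)$.

Normalize the flow of each pair to a distribution on paths. At any vertex, the visiting probabilities summed over all pairs are $O(|X|\log|X|)$. Choose $y\in X$ uniformly, and sample an $x$–$y$ path for each $x\ne y$. For $y$ itself, use the reverse of one of these paths. Each pair is sampled with probability $2/|X|$, which gives the bound. ∎

We call these the *gathering paths* of $X$. Let $g$ be the least integer with $(4/3)^g\ge14\tau^3$, and set

$$
A=288,\qquad Q=6\tau^2,\qquad \Lambda=7(2g+3),\qquad \beta=4A\Lambda,
$$

$$
\mu=12A(2\Lambda+28\beta),\qquad c=40+4C_1\log(4\tau).
$$

These values stay fixed throughout the recursion. Both $\mu$ and $c$ are $O(\log2\tau)$.

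The *congestion* of a family of walks at a vertex is the total number of visits to it. A walk has two ends, even if it consists of one vertex. The following proposition is the inductive form of Theorem 7. Its *wires* are the paths inherited from earlier stages.

**Proposition 13.** Let $H$ be a connected induced subgraph of $G$ that meets $T$, and let $\rho\in V(H)$. Suppose that $m$ walks in $H$, called *wires*, have congestion at most $6$. Let $i\ge0$ be an integer such that $i=0$ or

$$
t(H)\ge\mu i+\beta m.
$$

Then $H$ has a relay scheme of length $i$ whose multigraph $\Gamma$ also satisfies:

**(a)** Every outcome contains edge-disjoint walks, one joining the two ends of each wire and one joining $\rho$ to $S_i$.

**(b)** At each vertex, the expected degree plus the number of wire ends is at most $c$.

*Proof.* We use induction on $i$. To *insert* a walk means to add a new edge to $\Gamma$ for each of its steps.

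**Step 1: two direct cases.** If $i=0$, insert the wires and a path from $\rho$ to $T$.

Suppose next that $i\ge1$ and some cell $D$ has $|\partial D|\ge2i$. By Lemma 11, fewer than $i$ vertices cannot separate $\partial D$ from $T\cap D$. Menger's theorem gives $i$ disjoint paths between these sets. Put one group with labels $1,\dots,i$ at their starting vertices. Insert these paths, the gathering paths of their starting vertices, the wires, and a path from $\rho$ to the replica with label $i$. All requirements hold, since $U_j=\emptyset$ for $j\ge1$.

From now on, $i\ge1$ and every cell has boundary smaller than $2i$.

**Step 2: choosing a scale.** Let $m(D)$ be the number of wires that meet $D$. Choose a connected set $H_0$ maximizing $\Phi(D)-\beta m(D)$. Put $\varphi_0=\Phi(H_0)$, $m_0=m(H_0)$ and $m_1=\max\{m_0,1\}$. Comparison with $V(H)$ gives

$$
\varphi_0\ge\mu i+\beta m_0 .
$$

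Since $m(\cdot)$ is monotone, $H_0$ is a cell. Define

$$
k=\max\{|\partial D|:\ D\subseteq H_0\text{ is a cell and }\Phi(D)\ge\varphi_0-\Lambda|\partial D|\},
$$

$$
n=\max\{k,Am_1\},\qquad \varphi_*=\varphi_0-2\Lambda n .
$$

We have $n\le(A+2)i+Am_0$, so $2\Lambda n<\mu i+\beta m_0\le\varphi_0\le\tau$. Hence $\varphi_*\ge1$ and $n\le\tau$.

For an integer $\gamma\ge0$, say that a connected set $D\subseteq H_0$ has *grade $\gamma$* if $\Phi(D)\ge\varphi_*+7n\gamma$. Such a set also has every lower grade. The set $H_0$ has grade $2(2g+3)$. Moreover,

$$
\text{every cell of grade }0\text{ has boundary smaller than }2n,\tag{5}
$$

since otherwise it would qualify in the definition of $k$.

*Claim 1. A set $D$ of grade $\gamma+1$ contains two disjoint cells of grade $\gamma$.*

Put $\varphi=\varphi_*+7n\gamma$. Let $D_1\subseteq D$ be an inclusion-minimal connected set with $\Phi(D_1)\ge\varphi$. It is a cell. Applying (4) to the deletion of one vertex shows that $\Phi(D_1)\le\varphi+2$. By (5), $t(D_1)\le\varphi+4n$.

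Take $Z=\partial D_1$. Then (4) gives $t(D^Z)\ge\varphi+5n$ and $\Phi(D^Z)\ge\varphi$. Thus $D_1$ and $D^Z$ are different components of $D\setminus Z$, and $D^Z$ contains the second cell.

*Claim 2. A set $D$ of grade $g$ contains $14\tau^3$ disjoint cells of grade $0$. From any vertex of $D$, some walk in $D$ of congestion at most $4$ meets all of them.*

By Claim 1, Lemma 10 and induction, a set of grade $\gamma$ contains a subcubic tree with at least $(4/3)^\gamma$ marked vertices, lying in pairwise disjoint cells of grade $0$ within that set. Take a shortest path to the tree and then a depth-first walk around it.

We shall also use an exchange argument. Let $\mathcal B$ be a largest family of disjoint cells of a given grade within some set. If a subset contains $q$ disjoint cells of that grade, it meets at least $q$ members of $\mathcal B$. Otherwise, replacing the members it meets would enlarge $\mathcal B$.

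*Claim 3. Let $D$ be a cell of grade $2g+1$, and let $X\subseteq\partial D$. There are at least $|X|/2$ walks, of total congestion at most $5$, that start at distinct vertices of $X$ and then stay in $D$. Each ends in its own connected set, called its yard, and meets at least $Q$ disjoint cells of grade $0$ inside that yard. The yards are disjoint subsets of $D$.*

Take a largest family of disjoint cells of grade $g$ in $D$. For each member, add to $H[D\cup X]$ a sink adjacent to all vertices of that member. Suppose that fewer than $|X|/2<n$ vertices separate $X$ from the sinks, and let $Z$ consist of those that are not sinks.

By Lemma 11, $D^Z$ has a neighbor in $X\setminus Z$. By (4), it has grade $2g$, so it contains $2^g\ge n$ disjoint cells of grade $g$. It therefore meets $n$ members of the family. The sink of one of them is outside the separator, a contradiction.

Menger's theorem now gives at least $|X|/2$ disjoint paths from $X$ to distinct members. Take these members as yards, and extend the paths by Claim 2.

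**Step 3: constructing a layout.** A *layout* consists of:

- a 1-cell or 2-cell $J$, the *hub*;
- a set $X\subseteq\partial J$ of at most $2n$ *ports*;
- disjoint cells of grade $0$ outside $J$, the *candidates*;
- a family $\mathcal V$ of walks in $H$.

It must have the following properties.

**(L1)** The congestion of $\mathcal V$ is at most $14$, and at most $6$ at non-port vertices of candidates. At most $n$ ends of members of $\mathcal V$ are non-port vertices of candidates.

**(L2)** At least $n/(12A)$ members of $\mathcal V$, the *lanes*, start at distinct ports and each meet at least $Q$ candidates.

**(L3)** By concatenating members of $\mathcal V$, each used at most once, we can join $\rho$ to a port, and join the ends of each wire either to each other or to two ports. All ports serving as destinations are distinct.

*Case I: $n=Am_1$. We reuse the wires.*

Apply Claim 2 to $H_0$. If $m_0=0$, add the walk from that claim as an extra wire. Each of the $14\tau^3$ cells $F$ is then met by at least $m_1/2$ wires. For $m_0\ge1$, this follows from the choice of $H_0$:

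$$
m(F)\ge m_0-\frac{\varphi_0-\Phi(F)}{\beta}\ge m_0-\frac{2\Lambda n}{\beta}=\frac{m_0}{2}.
$$

Discard the cell containing $\rho$, if there is one. While some wire meets between $1$ and $2Q-1$ remaining cells, discard those cells. Each wire causes this at most once, so at most $1+2Qm_1<14\tau^3$ cells are discarded.

Take a shortest path from $\rho$ to the remaining cells. The cell it reaches is the hub $J$, and the other remaining cells are the candidates. Remove the last vertex of the path, and make its new end a port.

Each wire that meets $J$ also meets at least $2Q-1$ candidates, so it visits $\partial J$. Since the wires have congestion at most six, we can choose at least $m_1/12$ of them together with distinct vertices of $\partial J$ that they visit. Make these vertices ports, and cut each chosen wire at one visit to its port. One of its two parts meets at least $Q$ candidates and becomes a lane.

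Let $\mathcal V$ consist of the uncut wires, the parts of the cut wires, and the path from $\rho$. Properties (L1)–(L3) hold, and $|X|<2n$ by (5).

*Case II: $n=k>Am_1$. We build new lanes and divert the wires.*

Let $D$ attain the maximum in the definition of $k$. It has grade $2g+3$. Put $W=\partial D$. For $U\subseteq D$, let $\kappa(U)$ be the maximum number of disjoint $W$–$U$ paths in $H[D\cup W]$. This function is subadditive.

Let $\mathcal B$ be a largest family of disjoint cells of grade $2g+1$ in $D$. We first find a hub $J\subseteq D$ and a union $U$ of members of $\mathcal B$ such that

$$
J\cap U=\emptyset,\qquad \kappa(J)\ge k/8,\qquad \kappa(U)\ge k/8.\tag{6}
$$

If $|Z|<k/8$, then $D^Z$ has a neighbor in $W\setminus Z$ and has grade $2g+2$. By Claim 1 and the exchange argument, it meets two members of $\mathcal B$. So the union of all but any one member has $\kappa\ge k/8$. If some member itself has $\kappa\ge k/8$, take it as $J$ and the union of the others as $U$.

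Otherwise, let $U$ be the union of a minimal subfamily with $\kappa(U)\ge k/8$. Subadditivity gives $\kappa(U)<k/4$. Let $Z$ be a minimum $W$–$U$ separator. By Lemma 11, $D^Z$ has a neighbor in $W\setminus Z$, so it avoids $U$. By (4) and $t(D)>2k$, it contains a 1-cell $J$ with

$$
t(J)\ge\Phi_1(J)\ge t(D)-k-2|Z|>t(D)-3k/2 .
$$

Suppose that a set $Y$ with $|Y|<k/8$ separates $W$ from $J$. Let $D'$ be the component of $D\setminus Y$ containing $J^Y$. Then $\partial D'\subseteq Y$, and so

$$
\Phi(D')\ge t(J)-3|Y|>t(D)-2k=\Phi(D).
$$

This is impossible because $D$ is a cell. Thus (6) holds.

There are at least $k/24$ disjoint $J$–$U$ paths. To see this, let $|Y|<k/24$, and take at least $k/8$ disjoint $W$–$J$ paths. At most $|Y|$ of them meet $Y$, and by Lemma 11 at most $2|Y|$ start outside $\partial D^Y\setminus Y$. Hence $J$ is connected to $D^Y$ outside $Y$. The same holds for $U$, so $Y$ does not separate them.

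Shorten the $J$–$U$ paths so that only their first vertices lie in $J$ and only their last vertices lie in $U$. Their second vertices are distinct vertices of $\partial J$. For each member of $\mathcal B$ in $U$, apply Claim 3 to the penultimate vertices of the paths ending in that member. Precede each resulting walk by the part of its path from the second to the penultimate vertex, traversed backwards if the path is a single edge.

Keep $\lceil k/48\rceil$ of these walks. They have congestion at most six and disjoint yards inside $U$. Their starting vertices are the ports. Put all of them in $\mathcal V$.

We now divert the wires. Initially every yard is *free*. Process the wires one at a time.

1. If the wire meets no free yard, keep it whole.
2. Otherwise, follow it from its first end until it enters a free yard, and mark that yard as taken. If the wire now meets no free yard, keep it whole.
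3. If it still meets a free yard, follow it backwards from its second end until it enters one, and take that yard too. Replace the wire by these two end segments. Extend each segment, by a path in its yard, to the last vertex of that yard's walk.

Finally, follow a shortest path from $\rho$ to a free yard, take that yard, and extend the path in the same way. Add all the resulting walks to $\mathcal V$.

At most $m_0$ wires meet yards. The number of yards still free is therefore at least

$$
k/48-2m_0-1\ge k/48-3k/A=k/96 .
$$

Their walks are the lanes, and the cells that Claim 3 provides inside them are the candidates. This gives (L2). Following the walks of the taken yards back to their ports gives (L3).

No kept wire, end segment or extension meets a free yard, and neither does the path from $\rho$. So the congestion on candidates is at most six, and at most $n$ non-port ends lie in them. Elsewhere the congestion is at most $6+6+1+1$. This gives (L1).

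**Step 4: assembling the scheme.** Discard the at most $3n$ candidates that contain a port or an end of a member of $\mathcal V$. Each lane still meets at least $3\tau^2$ candidates.

Choose $q=\min\{i,\lceil n/(12A)\rceil\}$ lanes. Put one replica at each of their ports, with labels $i-q+1,\dots,i$. These replicas form one new group.

For $j=0,1,\dots,i-q$, in increasing order, go through the chosen lanes one at a time. Follow the lane from its port until it first enters an unassigned candidate $F$. Assign the number $j$ to $F$, and call the entry vertex $\rho_F$. There are at most $q(i+1)\le2\tau^2$ assignments, so this always succeeds. By the order of assignment,

$$
\text{a lane prefix used for }j\text{ meets no candidate assigned a number above }j.\tag{7}
$$

For an assigned candidate $F$, take as wires the maximal subwalks of members of $\mathcal V$ inside $F$. They have congestion at most six. Each is preceded by a visit to $\partial F$, so there are at most $28n$ of them by (5) and (L1).

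The set $F$ meets $T$, since $t(F)\ge\varphi_*\ge1$. If its number $j$ is positive, then $q<i$, so $\mu q\ge(2\Lambda+28\beta)n$. Hence

$$
t(F)\ge\varphi_*\ge\mu i-2\Lambda n\ge\mu j+28\beta n .
$$

The induction hypothesis, applied to $G[F]$ and $\rho_F$, gives a scheme of length $j$ with multigraph $\Gamma_F$.

Our scheme consists of the new group and all groups of these smaller schemes. Every label is used. The multigraph $\Gamma$ is the edge-disjoint union of:

- all the $\Gamma_F$;
- one edge for each step of $\mathcal V$ that does not lie inside an assigned candidate;
- two copies of the gathering paths of $X$ in $H[J\cup X]$.

By (a) for the smaller schemes, the members of $\mathcal V$ lift to edge-disjoint walks in $\Gamma$: replace each maximal subwalk in $F$ by the corresponding walk in $\Gamma_F$. These lifts are also edge-disjoint from the walks that (a) provides from the vertices $\rho_F$. We check the four requirements.

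*(G).* The new group uses the gathering paths. Every other group uses its paths in its own $\Gamma_F$.

*(R).* If $j>i-q$, then $U_j$ is empty. Let $j\le i-q$. Each new replica follows its lifted lane prefix to the candidate $F$ assigned to it for $j$, and then the walk from $\rho_F$ to $S_j$. The other members of $U_j$ belong to candidates $F'$ with numbers above $j$, and use their paths in $\Gamma_{F'}$. By (7), all these walks are edge-disjoint. Shorten them to paths.

*(a).* Lift the connections in (L3). When the ends of a wire are joined to two ports, connect those ports through the first copy of the gathering paths. Connect the port reached from $\rho$ to the replica with label $i$ through the second copy.

*(b).* Outside the assigned candidates, the expected degree is at most $28+4C_1\log(4\tau)$, and there are at most $12$ wire ends. At a vertex of an assigned candidate $F$, there is no gathering path of $X$ and no end of an original wire. Each edge of $\Gamma$ leaving $F$ at that vertex corresponds to a distinct end of a wire of $F$. So the bound follows from (b) for $\Gamma_F$. ∎

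**Proof of Theorem 7.** If $\tau\ge\mu$, apply Proposition 13 to $G$ with no wires and $i=\lfloor\tau/\mu\rfloor$. Otherwise $\tau/\log2\tau=O(1)$. Then one replica in $T$, with one incident edge as $\Gamma$, is a suitable scheme. ∎

### A.5 On the Number of Effective Mixtures

**Proof of Theorem 8.**

*Lower bound.* We have already noted that $\log R_d\ge r_d$. Take sets $D_i$ attaining $\tau_d$, omitting those with $t(D_i)=0$. Give each its own visible unit, and set all weights between different sets to zero. Apply Theorem 7 and Lemma 5 to each $G[D_i]$. The width condition of Lemma 5 holds when $C$ is large.

The hard-min free energy is a sum of functions of different variables, so the numbers of regions multiply. This gives $\log R_d=\Omega(M\tau_d/\log^2 2\tau)$. Using Lemma 6 in place of Theorem 7 gives the bound in terms of treewidth.

*Upper bound.* Call a connected set of at least two layers *heavy* if its value of $t$ exceeds $\tau_d/d$. Let $\nu(D)$ be the maximum number of disjoint heavy subsets of $D$. The definition of $\tau_d$ gives $\nu(V(G))\le\min\{d,\tau_d\}$.

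Let $D$ be a component with $\nu(D)\ge1$. Deleting at most $t(D)$ layers leaves only components with $\nu\le\nu(D)/2$. Indeed, delete a layer that is optimal in Definition 2. At most one resulting component has $\nu>\nu(D)/2$, and we continue in that component. Each deletion lowers its treedepth.

Do this in every component that contains a heavy set. Such components are themselves heavy, so there are fewer than $d$ of them, and at most $\tau_d$ layers are deleted. Repeating this round, we delete a set $Z$ with

$$
|Z|=O\bigl(\tau_d\log(2+\min\{d,\tau_d\})\bigr)
$$

and leave no heavy set.

Fix the states of the layers in $Z$. The single-layer components contribute an RBM with at most $2^{r_d}$ regions. The other components have treedepth at most $\tau_d/d$, so together they contribute at most $(3L2^M)^{2\tau_d}$ regions by Proposition 3. The number of regions of a sum of two functions is at most the product of their numbers of regions. Minimizing over the states of $Z$ gives

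$$
R_d\le2^{M|Z|}\cdot2^{r_d}\cdot(3L2^M)^{2\tau_d}.
$$

Since $M\ge\log(3L)$, this is the stated bound. ∎

### A.6 On Total Variation Distance

**Proof of Theorem 9.** Apply Theorem 7 and Lemma 5 to a component of treedepth $\tau$ with at least two layers. Let $a_1,\dots,a_K$ be the slopes of the states with $b=a^2/2$, and let $\Delta$ be the smallest distance between them. Divide the energy by $\sigma^2$. By (3), the resulting density $p$ converges weakly to the uniform distribution on $\{a_1,\dots,a_K\}$ as $\sigma\to0$.

We may assume that $R\le K$. Choose the following parameters in order:

- $\sigma_0>0$ with $2^NK\Pr\bigl(|\mathcal N(0,\sigma_0^2)|>\Delta/4\bigr)\le\varepsilon/2$;
- $0<\eta\le\Delta/8$ with $2\eta K/\sigma_0\le\varepsilon/2$;
- $\sigma$ so small that each interval $I_k=[a_k-\eta,a_k+\eta]$ has $p$-mass at least $(1-\varepsilon/2)/K$.

The density $q$ is a mixture of Gaussians with a common standard deviation $\sigma'$, with one component for each hidden state. If $\sigma'\ge\sigma_0$, then $q\le1/\sigma_0$ everywhere. The union of the $I_k$ then has $q$-mass at most $\varepsilon/2$, which proves the bound.

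Suppose that $\sigma'<\sigma_0$. There is a set of at most $R$ hidden states that contains an energy minimizer for every $v$. Hence $q$ is pointwise at most $2^N$ times the sum of the Gaussian densities of these states. The mean of each such Gaussian is within $\Delta/4$ of at most one $I_k$, so at least $K-R$ intervals are farther than $\Delta/4$ from all these means. Their union has $q$-mass at most $\varepsilon/2$ and $p$-mass at least $1-R/K-\varepsilon/2$. ∎
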